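\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\FAL}{P_{\mathrm{FA,L}}}
\newcommand{\MDL}{P_{\mathrm{MD,L}}}
\newcommand{\FAM}{P_{\mathrm{FA,M}}}
\newcommand{\MDM}{P_{\mathrm{MD,M}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\gTS}{\gamma_{\mathrm{TS}}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf Short Proofs for Trust-Based Hypothesis Testing\\ with Malicious Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
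\maketitle

\begin{abstract}
We give short proofs of the two theorems of Cavorsi, Akg\"un, Yemini,
Goldsmith, and Gil on hypothesis testing with malicious robots. The first
theorem says that their Two Stage Approach (2SA) selects a minimax trust
threshold, up to a discretization error. We derive it from one coupling
inequality, which also bounds that error by $N\delta_p/2$ for $N$ robots
and grid step $\delta_p$. The second says that their Adversarial
Generalized Likelihood Ratio Test (A-GLRT) can be computed exactly in
polynomial time. We derive it from one factorization of the likelihood,
which also lowers the cost from $\cO(N^3)$ to $\cO(N^2)$, and with one
further observation to $\cO(N\log N)$. The 2SA guarantee holds as
originally claimed when the number of malicious robots is known. When only
an upper bound is known, we show by example that the claim fails, and our
proof establishes it after a change to one line of the algorithm.
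\end{abstract}

\section{Introduction}

We consider a \emph{Fusion Center} (FC) that must decide whether an event
has occurred from one binary report per robot. Some of the robots,
possibly most, are malicious. Each report comes with a \emph{trust value},
a noisy indication of whether its sender is legitimate.

Detection from falsified reports has a long history in sensor
networks~\cite{marano,kailkhura}, where iterative methods have been used
to estimate the identities and the strategy of the
attackers~\cite{soltan,sun}. Trust values were used in~\cite{yemini} to
reach consensus despite a malicious majority. Cavorsi et
al.~\cite{source} brought them to one-shot detection, introduced the 2SA
and the A-GLRT, and proved one theorem about each. That paper and its
extended version~\cite{extended} are the closest earlier work, and we know
of no other proofs of these theorems. We prove both, using no result from
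either paper.

For the 2SA, the proof of~\cite[Theorem~1]{source} uses a lemma on the
worst reporting strategy, a lemma on the worst number of malicious robots,
a reduction to finitely many thresholds, and the polynomial form of the
error probability. We keep the reduction, which takes one sentence, and
replace the rest by a single inequality. In particular, we never determine
the worst number of malicious robots. This matters because, contrary
to~\cite[Lemma~2]{source}, it need not be the largest number allowed.

For the A-GLRT, the proof of~\cite[Theorem~2]{source} writes a joint
maximum as a nested maximum in both possible orders, solves each inner
problem in a lemma, and carries a candidate set from one order to the
other. We instead fix how many of the robots labeled malicious reported
$0$ and how many reported $1$. The identities and the strategy then occur
in separate factors, and the maximum can be read off.

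The tools are standard. For coupling, see~\cite{lindvall}. Fixing a count
and sorting is the method of Gupta, Diwan, and Sarawagi~\cite{gupta} for
cardinality potentials, and is close to Neill's subset scan~\cite{neill}.
The sweep in Corollary~\ref{cor:sweep}, which neither theorem needs, is
the idea of Speakman et al.~\cite{speakman}.

\section{Problem Formulation}

The model is that of~\cite{source}. The event is $\Xi\in\{0,1\}$, and the
hypothesis $\mathcal H_h=\{\Xi=h\}$ has prior probability $\pi_h>0$. Robot
$i\in\{1,\dots,N\}$ reports $Y_i\in\{0,1\}$ and has trust value
$\alpha_i$. Their realizations are $y_i$ and $a_i$. The identities of the
robots form an unknown vector $\bt\in\{0,1\}^N$.

\begin{definition}[Legitimate robot]
Robot $i$ is legitimate if $t_i=1$. Its report is wrong with probability
$\FAL$ under $\mathcal H_0$ and $\MDL$ under $\mathcal H_1$. Both numbers
are known and lie in $(0,1/2)$.
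\end{definition}

\begin{definition}[Malicious robot]
Robot $i$ is malicious if $t_i=0$. Its report is wrong with probability
$\FAM$ under $\mathcal H_0$ and $\MDM$ under $\mathcal H_1$. Both numbers
are unknown and lie in $[0,1]$.
\end{definition}

\begin{assumption}
Under each hypothesis, all reports and trust values are independent, and
$\alpha_i$ has a known, positive mass function $p_\alpha(\cdot\,|\,t_i)$
on a finite set $\mathcal A$.
\end{assumption}

\subsection{The objective of the FC}

In the 2SA, the FC chooses a threshold $\gamma$ and a tie-break
probability $p\in[0,1]$. Put $\Lambda(a)=p_\alpha(a|1)/p_\alpha(a|0)$, and
let $Z_1,\dots,Z_N$ be uniform on $[0,1)$, independent of each other and
of the data. Robot $i$ is \emph{trusted} if $\Lambda(\alpha_i)>\gamma$, or
if $\Lambda(\alpha_i)=\gamma$ and $Z_i<p$. The FC decides $\mathcal H_1$
exactly when
\begin{equation}\label{eq:S}
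S:=\sum_{i\text{ trusted}}\bigl[w_1Y_i-w_0(1-Y_i)\bigr]\ \ge\
\gTS:=\log\frac{\pi_0}{\pi_1},
\end{equation}
where $w_1=\log\frac{1-\MDL}{\FAL}>0$ and
$w_0=\log\frac{1-\FAL}{\MDL}>0$. Let $\Pe(\gamma,p,\bt,\FAM,\MDM)$ be the
probability that this decision is wrong.

\begin{problem}\label{prob:1}
Given a nonempty set $\mathcal K\subseteq\{0,\dots,N\}$ of possible
numbers of malicious robots, minimize
\[
W(\gamma,p):=\sup\Bigl\{\Pe(\gamma,p,\bt,\FAM,\MDM):\
\textstyle\sum_i(1-t_i)\in\mathcal K,\ \ \FAM,\MDM\in[0,1]\Bigr\}.
\]
\end{problem}

Two cases are considered in~\cite{source}. A known proportion $\bar m$ of
malicious robots is the case $\mathcal K=\{\bar mN\}$, and an upper bound
$\bar m$ is the case $\mathcal K=\{0,\dots,\bar mN\}$.\footnote{The
constraint in~\cite{source} is printed with $\sum_it_i$, but its text
specifies the number of malicious robots, which is $\sum_i(1-t_i)$.}

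In the A-GLRT, the FC maximizes the likelihood of the data under each
hypothesis and compares the ratio of the two maxima with $\pi_0/\pi_1$.
With $q=\MDM$ and the convention $0^0=1$, the likelihood under
$\mathcal H_1$ is
\begin{equation}\label{eq:L}
L(\bt,q)=\prod_{i:t_i=1}c_i\prod_{i:t_i=0}p_\alpha(a_i|0)\,q^{1-y_i}(1-q)^{y_i},
\qquad
c_i:=p_\alpha(a_i|1)\,\MDL^{1-y_i}(1-\MDL)^{y_i}>0 .
\end{equation}
The likelihood under $\mathcal H_0$ has the same form, with $q=\FAM$ and
with $y_i,\MDL$ replaced by $1-y_i,\FAL$. It therefore suffices to
treat~\eqref{eq:L}.

\begin{problem}\label{prob:2}
Maximize $L$ over $\{0,1\}^N\times[0,1]$ exactly and efficiently, counting
comparisons and arithmetic operations at unit cost.
\end{problem}

\section{Approach}

We solve Problem~\ref{prob:1} by a coupling and Problem~\ref{prob:2} by a
factorization. The two arguments are independent.

\subsection{Two Stage Approach Algorithm}

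Let $R_k(\gamma,p)=\Pe(\gamma,p,\bt,1,1)$ be the error probability when
$k$ robots are malicious and always lie. By symmetry, it does not matter
which $k$ robots these are. The Appendix gives a binomial sum for
evaluating $R_k$, but the proof does not use it.

\begin{lemma}\label{lem:couple}
If $\bt$ has $k$ malicious robots, then for every $\gamma$ and all
$p,p',\FAM,\MDM\in[0,1]$,
\[
\Pe(\gamma,p,\bt,\FAM,\MDM)\le R_k(\gamma,p')+N|p-p'| .
\]
\end{lemma}

\begin{proof}
Run the test a second time with the same event, trust values, legitimate
reports, and $Z_i$, but with $p'$ in place of $p$ and with every malicious
report set to $1-\Xi$. The second run errs with probability
$R_k(\gamma,p')$. The two runs trust the same robots unless some $Z_i$
lies between $p$ and $p'$, which has probability at most $N|p-p'|$. When
they trust the same robots, the change of reports can only raise $S$ under
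$\mathcal H_0$ and lower it under $\mathcal H_1$, so an error in the first
run is also an error in the second.
\end{proof}

\begin{algorithm}[ht]
\caption{Two Stage Approach, with grid step $\delta_p\in(0,1]$}\label{alg:2sa}
\begin{algorithmic}[1]
\State Let $\Gamma_t=\{\Lambda(a):a\in\mathcal A\}$, and let $\Gamma_p$
consist of $1$ and the multiples of $\delta_p$ in $[0,1]$.
\State Choose $(\hat\gamma,\hat p)\in\Gamma_t\times\Gamma_p$ to minimize
$\max_{k\in\mathcal K}R_k$.
\State Select the trusted robots using $(\hat\gamma,\hat p)$ and decide
by~\eqref{eq:S}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:2sa}
The worst-case error $W$ attains its minimum, and for every minimizer
$(\gamma^*,p^*)$ the pair chosen by Algorithm~\ref{alg:2sa} satisfies
\[
W(\hat\gamma,\hat p)-W(\gamma^*,p^*)\ \le\
d(\delta_p):=\min_{p\in\Gamma_p}W(\gamma^*,p)-W(\gamma^*,p^*)\ \le\
\frac{N\delta_p}{2}.
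\]
In particular, $d(\delta_p)\to0$ as $\delta_p\to0$.
\end{theorem}

\begin{proof}
Always lying is an admissible strategy, so Lemma~\ref{lem:couple} with
$p'=p$ gives $W=\max_{k\in\mathcal K}R_k$. Thus the algorithm minimizes
$W$ on its grid. The same lemma with general $p'$ now gives
$|W(\gamma,p)-W(\gamma,p')|\le N|p-p'|$.

A threshold outside $\Gamma_t$ trusts the same robots as $(\gamma',1)$,
where $\gamma'$ is the next larger element of $\Gamma_t$, or as
$(\max\Gamma_t,0)$ if there is no such element. Hence $W$ attains its
minimum on the compact set $\Gamma_t\times[0,1]$, and
$W(\hat\gamma,\hat p)\le W(\gamma^*,p)$ for every $p\in\Gamma_p$. This is
the first inequality. The second holds because some $p\in\Gamma_p$ is
within $\delta_p/2$ of $p^*$.
\end{proof}

For a known proportion of malicious robots, Algorithm~\ref{alg:2sa} is the
algorithm of~\cite{source}, and Theorem~\ref{thm:2sa} is its Theorem~1
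with an explicit rate. For an upper bound, Theorem~\ref{thm:2sa} gives the
guarantee claimed there, but line~2 uses $\max_{k\le\bar mN}R_k$
where~\cite{source} uses $R_{\bar mN}$. Section~\ref{sec:example} shows
that the guarantee is false without this change.

\subsection{A-GLRT Algorithm}

Put $C=\prod_ic_i$ and $\rho_i=p_\alpha(a_i|0)/c_i>0$. Sort the numbers
$\rho_i$ with $y_i=0$ as $u_1\ge\dots\ge u_{n_0}$, and those with $y_i=1$
as $v_1\ge\dots\ge v_{n_1}$. Write $U_r=u_1\cdots u_r$ and
$V_s=v_1\cdots v_s$, with $U_0=V_0=1$. Finally, let
\[
\mathcal P=\{0\}\cup\{j/n:\ j,n\in\mathbb Z,\ 1\le j\le n\le N\},
\qquad\text{so that }|\mathcal P|\le N^2+1 .
\]

\begin{theorem}\label{thm:glrt}
For all reports and trust values,
\begin{equation}\label{eq:formula}
\max_{\bt,\,q}L(\bt,q)=C\max_{0\le r\le n_0,\ 0\le s\le n_1}
U_rV_s\,\frac{r^rs^s}{(r+s)^{r+s}} .
\end{equation}
Every maximizer $(\bt^*,q^*)$ has $q^*\in\mathcal P$, unless $\bt^*$ is
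all ones, in which case $q^*$ is arbitrary and can be taken in
$\mathcal P$. After sorting, the maximum is found by trying $\cO(N^2)$
candidates with $q\in\mathcal P$, at one comparison each. The total cost
is $\cO(N^2)$.
\end{theorem}

\begin{proof}
Suppose that among the robots with $t_i=0$, exactly $r$ reported $0$ and
$s$ reported $1$. Then~\eqref{eq:L} reads
\begin{equation}\label{eq:factor}
L(\bt,q)=C\cdot\Bigl(\prod_{i:t_i=0}\rho_i\Bigr)\cdot q^r(1-q)^s .
\end{equation}
Fix $r$ and $s$. The middle factor depends only on $\bt$, and its largest
value is $U_rV_s$. The last factor depends only on $q$. It equals $1$ if
$r=s=0$, that is, if $\bt$ is all ones. Otherwise its logarithmic
derivative on $(0,1)$ is $\frac{r-(r+s)q}{q(1-q)}$, so its unique
maximizer on $[0,1]$ is $r/(r+s)\in\mathcal P$. This
proves~\eqref{eq:formula} and the claim about $q^*$. Sorting and
tabulating $U_r$, $V_s$, and $n^n$ for $n\le N$ take $\cO(N\log N)$
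operations, and then each of the $(n_0+1)(n_1+1)$ terms takes $\cO(1)$.
\end{proof}

This contains~\cite[Theorem~2]{source}, which allows $\cO(N)$ comparisons
per candidate. The all-ones case, where $L$ does not depend on $q$, is
omitted from the statement there but is treated in the same way in its
proof. Evaluating~\eqref{eq:formula} once for each hypothesis computes the
A-GLRT. Most of its terms can in fact be skipped.

\begin{corollary}\label{cor:sweep}
It suffices to evaluate at most $\min(N,2|\mathcal A|)+1$ terms
of~\eqref{eq:formula}. The A-GLRT can be computed in $\cO(N\log N)$
operations, and in $\cO(N)$ operations if $\mathcal A$ is fixed.
\end{corollary}

\begin{proof}
For fixed $q$, the products $U_rq^r=\prod_{j\le r}(u_jq)$ and
$V_s(1-q)^s=\prod_{j\le s}(v_j(1-q))$ are largest at
\[
r(q)=\#\{j:q\ge1/u_j\},\qquad s(q)=\#\{j:q<1-1/v_j\}.
\]
By~\eqref{eq:factor}, the pair $(r(q^*),s(q^*))$ therefore attains the
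maximum in~\eqref{eq:formula}. The pair $(r(q),s(q))$ is a
right-continuous step function of $q$, with jumps only at the $N$ numbers
$1/u_j$ and $1-1/v_j$. Sorting these numbers lists all its values. At most
$2|\mathcal A|$ of the numbers are distinct, since $\rho_i$ depends only
on $(a_i,y_i)$. For fixed $\mathcal A$, counting the robots of each type
$(a_i,y_i)$ replaces the sorting, and each of the boundedly many terms can
be evaluated directly in $\cO(N)$ operations.
\end{proof}

\section{A Counterexample for an Upper Bound on the Malicious Robots}
\label{sec:example}

This section explains the maximum in line~2 of Algorithm~\ref{alg:2sa}. It
is not used in the proofs above.

Lemma~2 of~\cite{source} asserts that the error is largest when the number
of malicious robots is largest. Its proof overlooks that a robot which
becomes malicious also becomes less likely to be trusted. Let $\lambda$
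and $\mu$ be the probabilities that the rule $(\gamma,p)$ trusts a
legitimate and a malicious robot, respectively. Fix a hypothesis, and let
$\varepsilon$ be the probability that a legitimate report is wrong. A
robot adds a wrong vote, no vote, or a correct vote to $S$ with
probabilities
\[
\bigl(\lambda\varepsilon,\ 1-\lambda,\ \lambda(1-\varepsilon)\bigr)
\ \text{ if it is legitimate},\qquad
(\mu,\ 1-\mu,\ 0)\ \text{ if it is malicious and always lies}.
\]
If $\mu\ge\lambda\varepsilon$ under both hypotheses, the malicious vote is
stochastically worse, and $R_k$ is nondecreasing in $k$. Since
$\lambda\le\mu\max\Gamma_t$, the original algorithm is thus correct
whenever $\max\Gamma_t\cdot\max(\FAL,\MDL)\le1$. This covers the numerical
study of~\cite{source}, where the product is $4\cdot0.15$. In general it
can fail.

\begin{proposition}\label{prop:counter}
Let $N=9$, $\mathcal K=\{0,\dots,7\}$, $\mathcal A=\{0,1\}$, and
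\[
\FAL=\MDL=\frac1{2+\eta},\qquad \frac{\pi_0}{\pi_1}=1+\eta+\eta^2,\qquad
p_\alpha(1|1)=1-\eta^2,\qquad p_\alpha(1|0)=\frac\eta8 .
\]
There is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0)$ and all
$\delta_p\in(0,1]$, every minimizer of $R_7$ on $\Gamma_t\times\Gamma_p$
has $R_6\ge\pi_1(1+\eta/64)$.
\end{proposition}

The proof is in the Appendix. In this example, the rule that trusts nobody
has error $\pi_1$ against every attack. Tuning against exactly seven
malicious robots therefore misses the minimax error by at least
$\pi_1\eta/64$, however fine the grid.

\section{Conclusion}

The 2SA guarantee follows from comparing two runs of the test, and the
tractability of the A-GLRT follows from fixing two counts. The first
argument gives an explicit discretization bound and applies to any set of
possible numbers of malicious robots, provided the algorithm maximizes
over that set. The second gives an explicit formula for the test
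statistic.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Evaluating $R_k$}

Let $f(j;x,n)=\binom njx^j(1-x)^{n-j}$, and let $\lambda,\mu$ be as in
Section~\ref{sec:example}. Condition on the number $j$ of trusted
malicious robots, the number $\ell$ of trusted legitimate robots, and the
number $e$ of wrong reports among the latter. This gives
\begin{align*}
R_k=\sum_{j=0}^{k}\sum_{\ell=0}^{N-k}&f(j;\mu,k)\,f(\ell;\lambda,N-k)
\sum_{e=0}^{\ell}\Bigl[
\pi_0f(e;\FAL,\ell)\,\mathbf 1\{(e+j)w_1-(\ell-e)w_0\ge\gTS\}\\
&\qquad+\pi_1f(e;\MDL,\ell)\,\mathbf 1\{(\ell-e)w_1-(e+j)w_0<\gTS\}\Bigr].
\end{align*}
This is the expression in~\cite{source} with two misprints corrected. In
the notation used there, the argument of the binomial distribution
function for false alarms should be lowered by one, and
$k_{\mathrm M}w_{1,\mathrm L}$ should read $k_{\mathrm M}w_{0,\mathrm L}$
for missed detections. Our statements about the original algorithm refer to
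the corrected expression.

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Put $\varepsilon=1/(2+\eta)$ and $\kappa=\pi_0/\pi_1$. All implied
constants below are absolute. We have $w_0=w_1=\log(1+\eta)$ and
$1+\eta<\kappa<(1+\eta)^2$. So the FC decides $\mathcal H_1$ exactly when
$D\ge2$, where $D$ is the number of trusted ones minus the number of
trusted zeros. Hence
\[
R_k=\pi_1(1-G_k),\qquad
G_k(\lambda,\mu):=\Pr(D\ge2\,|\,\mathcal H_1)-\kappa\Pr(D\ge2\,|\,\mathcal H_0).
\]
It suffices to show that $G_6\le-\eta/32+\cO(\eta^2)$ at the selected
rule. The function $G_k$ is nonincreasing in $\mu$, because each trusted
liar lowers $D$ under $\mathcal H_1$ and raises it under $\mathcal H_0$.
It is also a polynomial in $\lambda,\mu,\varepsilon,\kappa$, so moving
$\lambda$ by at most $\eta^2$ changes it by $\cO(\eta^2)$.

Let $k\in\{6,7\}$, and condition on the number $\ell\le3$ of trusted
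legitimate robots and on the number of trusted liars. With no trusted
liar, the conditional value of $G_k$ is $0$ for $\ell\le1$ and
$\varepsilon^\ell((1+\eta)^\ell-\kappa)$ for $\ell=2,3$. We write it as
$\eta A_\ell+\cO(\eta^2)$. With one trusted liar it is
$-B_\ell+\cO(\eta)$, where $B_\ell$ is the probability that $\ell$
independent fair signs sum to $1$ or $2$. Explicitly,
\[
(A_0,\dots,A_3)=\bigl(0,0,\tfrac14,\tfrac14\bigr),\qquad
(B_0,\dots,B_3)=\bigl(0,\tfrac12,\tfrac14,\tfrac38\bigr).
\]
If $\mu=p\eta/8$, exactly one liar is trusted with probability
$kp\eta/8+\cO(\eta^2)$, and more than one with probability $\cO(\eta^2)$.
Thus, uniformly in $p\in[0,1]$,
\[
G_k(p,p\eta/8)=\eta\,g_k(p)+\cO(\eta^2),\qquad
g_k(p):=\sum_{\ell=0}^{9-k}f(\ell;p,9-k)\Bigl(A_\ell-\frac{kp}{8}B_\ell\Bigr).
\]
In particular,
\[
g_7(p)=\frac{p^2}4-\frac{7p}8\Bigl(p(1-p)+\frac{p^2}4\Bigr)
=\frac{p^2(21p-20)}{32},\qquad
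g_6(1)=\frac14-\frac68\cdot\frac38=-\frac1{32}.
\]

The set $\Gamma_t$ consists of $\Lambda(0)<\Lambda(1)$. If the selected
threshold is $\Lambda(0)$, then $\lambda\ge1-\eta^2$ and $\mu\ge\eta/8$,
so
\[
G_6(\lambda,\mu)\le G_6(1,\eta/8)+\cO(\eta^2)=-\eta/32+\cO(\eta^2).
\]
If the selected rule is $(\Lambda(1),p)$, then $\lambda=p(1-\eta^2)$ and
$\mu=p\eta/8$. This rule maximizes $G_7$ on the grid, and the grid
contains $(\Lambda(1),1)$. Therefore $g_7(p)\ge g_7(1)-\cO(\eta)$, that
is, $p^2(21p-20)\ge1-\cO(\eta)$. This forces $p=1-\cO(\eta)$, and again
$G_6=\eta\,g_6(1)+\cO(\eta^2)=-\eta/32+\cO(\eta^2)$.
\end{proof}

\end{document}
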